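# Learning Nash Equilibria in Zero-Sum Stochastic Games via Soft Policy Feedback at a Fixed Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what two-agent Soft-Q computes when its soft policies are fed back as its priors, with no linear program and no annealing. The closed-form soft backup is biased, and so are the mixed fixed points of this feedback. We prove that the bias nevertheless disappears. The feedback expands volume, which makes the priors nearly pure in all but a vanishing fraction of the rounds, and at pure priors the backup is exact.

In normalized matrix games without ties, at any inverse temperatures up to $1/2$, the averaged priors converge to the exact Nash set from almost every start. We extend this to generic discounted stochastic games under an explicit temperature bound. When rewards are observed with noise, a model-free version converges in every finite game. The argument also strengthens the extremism theorem of Cheung and Piliouras for multiplicative weights.

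## 1 Introduction

Shapley's method [1] and Minimax-Q [2] solve a linear program at every backup. Two-agent Soft-Q [3], which builds on [4], replaces that program with a closed-form expression regularized toward a pair of priors. The price is a bias that depends on the temperature.

Guan, Zhang and Tsiotras [5] address the bias with two devices in their SNQ2 algorithm. They periodically reset the priors to Nash policies computed by linear programming, and they drive the inverse temperatures to zero. Their convergence proof concerns known models and assumes, among other things, that Nash policies depend Lipschitz continuously on the Q-function.

What happens if both devices are removed, and each soft policy simply becomes the next prior? Re-centering a regularizer is known to work when the regularized game keeps the true expected payoffs [6]. The closed form of [3, 5] does not keep them. It scores each action by a risk-averse certainty equivalent, so its mixed fixed points are equilibria of a different, risk-averse game (see [7] for such games). One would therefore expect a permanent error. We show that the error vanishes, because the iteration is unstable.

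The closest earlier work concerns multiplicative weights (MWU), which has no such bias. With a constant step, MWU drifts toward the boundary of the simplex [8] and expands volume [9]. Cheung and Piliouras [10] deduce that a dense set of starting points visits nearly pure profiles, for a step size depending on the game and on the required closeness. Concentration on pure profiles is also known, without a rate, when MWU is driven by sampled actions [11]. Removing a bias requires purity in almost all rounds, for the update as it stands. We obtain this by combining the volume idea of [9, 10] with an induction modeled on Robinson's analysis of fictitious play [12, 13].

**Contributions.** (1) We prove that soft policy feedback reaches the exact Nash value at a fixed temperature, with explicit rates, in matrix games and stochastic games; (2) we prove almost sure convergence of a model-free version in every game with noisy rewards; (3) we show that the exceptional starting points and the exclusion of ties are unavoidable without noise; and (4) we improve the conclusion of [10] to almost every start and almost all rounds, with a step-size bound independent of the game.

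## 2 Background

**Two-agent Zero-sum Stochastic Games.** A game has a finite state set $\mathcal S$, a transition kernel $P$, a reward $R$ and a discount $\gamma\in[0,1)$. The maximizing Player has $n\ge2$ actions and the minimizing Opponent has $m\ge2$. We rescale rewards to $[0,1-\gamma]$, so that all values lie in $[0,1]$. A matrix game is the case of one state and $\gamma=0$.

**Nash Equilibrium.** Let $\operatorname{val}$ denote the value of a matrix game. By [1], there is a unique solution of
$$Q^\star=R+\gamma PV^\star,\qquad V^\star(s)=\operatorname{val}Q^\star(s),$$
and $V^\star$ is the Nash value. For stationary policies $x,y$, put
$$\operatorname{gap}(x,y)=\max_s\Big\{\max_a\big(Q^\star(s)y(s)\big)_a-\min_b\big(x(s)^{\mathsf T}Q^\star(s)\big)_b\Big\}.$$
Summing one-step losses shows that each policy guarantees $V^\star$ to within $\operatorname{gap}(x,y)/(1-\gamma)$.

**Ties and Purity.** Let $\Delta$ be the smallest distance between two entries in the same row or column of one of the matrices $Q^\star(s)$. The game is *tie-free* if $\Delta>0$. This holds for almost every $R$, because $R=Q^\star-\gamma P\operatorname{val}Q^\star$ is a Lipschitz function of $Q^\star$, and ties confine $Q^\star$ to finitely many hyperplanes.

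For a probability vector $x$, let $\mu(x)=1-\sum_ax_a^2$. It vanishes exactly at pure strategies, and $1-\max_a x_a\le\mu(x)\le2(1-\max_a x_a)$.

## 3 Soft Policy Feedback

### 3.1 Entropy-Regularized Policy Approximation

Fix $\beta,\eta>0$ and let $\theta=\max\{\beta,\eta\}$. In the notation of [5], $\beta^{\rm pl}=\beta$ and $\beta^{\rm op}=-\eta$. Let $A\in[0,1]^{n\times m}$, and let $x,y$ be priors with full support.

**Step 1.** Marginalize out the other agent:
$$p_a=-\frac1\eta\log\sum_by_be^{-\eta A_{ab}},\qquad q_b=\frac1\beta\log\sum_ax_ae^{\beta A_{ab}}.$$

**Step 2.** Form the soft values and the soft policies:
$$L=\frac1\beta\log\sum_ax_ae^{\beta p_a},\qquad U=-\frac1\eta\log\sum_by_be^{-\eta q_b},$$
$$x_a^+=x_ae^{\beta(p_a-L)},\qquad y_b^+=y_be^{-\eta(q_b-U)}.\tag{1}$$

The backup in [5] uses $L$. The values $L$ and $U$ are treated as equal in [3, 5], but in general one only has $L\le U$ (Lemma 6 and Section 5.1).

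### 3.2 Soft Policy Feedback Algorithm

> **Algorithm 1: Soft Policy Feedback**
>
> **Inputs:** $\beta,\eta$; full-support priors $x_0(s),y_0(s)$; $V_0\in[0,1]^{\mathcal S}$.
>
> For $t=0,1,\dots$ and every state $s$:
> 1. Set $A_t(s)=Q_t(s)$, where $Q_t=R+\gamma PV_t$.
> 2. Apply (1) to $A_t(s),x_t(s),y_t(s)$. Call the soft value $L_t(s)$ and the soft policies $x_{t+1}(s),y_{t+1}(s)$.
> 3. Set $V_{t+1}(s)=(1-\alpha_t)V_t(s)+\alpha_tL_t(s)$, with $\alpha_t=1/(t+6)$.

Thus $Q_t$ follows the synchronous, expected form of the soft learning rule in [5]. The second Q-function and the linear programs are gone.

Let $\bar x_T,\bar y_T$ be the averages of the priors over $0\le t<T$, and define
$$\operatorname{err}_T=\|V_T-V^\star\|_\infty+\operatorname{gap}(\bar x_T,\bar y_T),\qquad \mu_t(s)=\mu(x_t(s))+\mu(y_t(s)).$$
"Almost every start" refers to Lebesgue measure on $(x_0,y_0,V_0)$. Implicit constants may depend on the game, the temperatures, the start and, when there is sampling, the sample path.

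We first record the guarantee that holds without exceptions.

**Proposition 1.** *For every game, start and pair of temperatures,*
$$\limsup_{T\to\infty}\|V_T-V^\star\|_\infty\le\frac{\theta}{8(1-\gamma)}.$$

Section 5.1 shows that the constant $1/8$ is attained to first order. For typical starts, however, the error is zero in the limit.

**Theorem 2.** *Consider a tie-free matrix game and let $\theta\le1/2$. For almost every start,*
$$\operatorname{err}_T+\frac1T\sum_{t<T}\mu_t=O\!\left(\Big(\frac{\log T}{T}\Big)^{1/(n+m-2)}\right).$$

The exponent is the one in Shapiro's bound for fictitious play [13]. If the game has no pure saddle point, the theorem also implies that the priors themselves do not converge.

**Theorem 3.** *Consider a stochastic game with $\theta\le1/2$ and $\gamma\theta<4(1-\gamma)\Delta$. For almost every start, $\operatorname{err}_T=O(T^{-\kappa})$ for every $0<\kappa<\min\{1-\gamma,\,1/(n+m)\}$.*

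*Proof sketch.* Complete proofs are in Appendices A–C. In logarithmic coordinates, (1) is injective. It expands volume at a rate proportional to the non-additive part of $A$ under the current priors. The reachable volume grows only polynomially, so along almost every orbit these rates sum to $O(\log T)$.

The same quantity bounds $U-L$. An exact identity then shows that any further mixing must push some frequently used action to a very small probability. Induction on the number of actions in use shows that mixing is rare. Finally, the bias of each backup is bounded by the amount of mixing. ∎

## 4 Model-Free Learning with Soft Policy Feedback

**Learning Rule.** Suppose that $R$ and $P$ are unknown. In each round and for each $(s,a,b)$, draw a reward $\hat r\in[0,1-\gamma]$ with mean $R(s,a,b)$ and a state $\hat s\sim P(\cdot\mid s,a,b)$. All draws are independent, and their laws do not depend on the round. Replace line 1 of Algorithm 1 with
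$$A_t(s)_{ab}=\hat r+\gamma V_t(\hat s).\tag{2}$$

The samples now enter the exponentials directly, which is a second source of bias. This bias disappears as well, and reward noise makes the assumption on ties unnecessary.

**Theorem 4.** *Under rule (2), Proposition 1 and Theorem 3 hold almost surely. Moreover, consider any finite game, and let $\theta\le1/2$ and $0<\kappa<\min\{1-\gamma,1/(n+m)\}$.*

*(a) If every reward distribution has positive variance, then for almost every start, $\operatorname{err}_T=O(T^{-\kappa})$ almost surely.*

*(b) If every reward distribution has a density, the same holds for every start.*

Bounded, centered reward noise can always be added on purpose before rescaling. Part (b) therefore applies to every finite discounted zero-sum game.

## 5 Examples

### 5.1 Biased Fixed Points

For the $2\times2$ identity matrix, the uniform priors are fixed by (1), and
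$$L=\tfrac12-\tfrac1\eta\log\cosh\tfrac\eta2<\tfrac12<U.$$
Hence $V_T$ converges to $\frac12-\frac\eta8+O(\eta^3)$, whereas the value is $\frac12$.

The policies can be wrong too. The tie-free game $A=\operatorname{diag}(1,\frac12)$ has the unique equilibrium $x=y=(\frac13,\frac23)$. Solving $p_1=p_2$ and $q_1=q_2$ gives the fixed point
$$\frac{x_1}{x_2}=\frac1{1+e^{\beta/2}},\qquad\frac{y_1}{y_2}=\frac1{1+e^{-\eta/2}}.$$
It differs from the equilibrium at every positive $\beta,\eta$. Thus "almost every" cannot be replaced by "every" in Theorem 2.

### 5.2 A Game with One Tie

Let $A$ have rows $(c,c)$, $(1,0)$ and $(0,1)$, where $\frac12-\frac1\eta\log\cosh\frac\eta2<c<\frac12$. Its value is $\frac12$. For $y$ in a neighborhood of the uniform distribution, $p_1\ge\max\{p_2,p_3\}+\delta$ for some $\delta>0$.

While $y_t$ stays in that neighborhood, the ratio $r_t=(x_t(2)+x_t(3))/x_t(1)$ shrinks by a factor of at most $e^{-\beta\delta}$ per round. Since $|q_1-q_2|=O(r_t)$, the log-odds of $y_t$ move by $O(r_0)$ in total. So if $r_0$ is small and $y_0$ is close to uniform, $y_t$ never leaves, and $V_T\to c<\frac12$. A single tie therefore produces an open set of failing starts.

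### 5.3 Comparison to Multiplicative Weights

Replacing $p,q$ in (1) with $Ay,A^{\mathsf T}x$ gives MWU. The following strengthens [10, Theorem 9], which also requires every $2\times2$ submatrix to be non-additive.

**Corollary 5.** *In a tie-free matrix game, run MWU with constant steps $\beta,\eta\le1/2$. For almost every start,*
$$\frac1T\sum_{t<T}\mu_t=O\!\left(\Big(\frac{\log T}{T}\Big)^{1/(n+m-2)}\right).$$

## 6 Conclusions and Future Work

Under the conditions above, two-agent Soft-Q needs neither Nash priors nor annealing to find a Nash equilibrium. Feeding back its own policies moves it to the part of the strategy space where its closed form is exact. The rates proved here are much slower than those of methods designed to be stable, such as [14]. We do not know the sharp rates, or whether the bound $\theta\le1/2$ can be removed. It also remains open whether Theorem 3 holds for almost every game without the condition involving $\Delta$.

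## Appendix A: Estimates for Two-Agent Soft-Q

Fix $A\in[0,1]^{n\times m}$ and full-support priors $x,y$. Define the Jensen gaps and two stochastic matrices by
$$\phi_a=(Ay)_a-p_a,\qquad\psi_b=q_b-(A^{\mathsf T}x)_b,$$
$$W_{ab}=y_be^{-\eta(A_{ab}-p_a)},\qquad W'_{ba}=x_ae^{\beta(A_{ab}-q_b)}.$$
For $n\times m$ matrices, use the inner product $\langle F,G\rangle=\sum_{a,b}x_ay_bF_{ab}G_{ab}$ and its norm. Write
$$\tilde F_{ab}=F_{ab}-(Fy)_a-(F^{\mathsf T}x)_b+x^{\mathsf T}Fy$$
for double centering. The *interaction* is $\mathcal I=\|\tilde A\|^2$. It is at most the variance of $A$, so $\mathcal I\le1/4$.

### A.1 Bias of the Closed Form

**Lemma 6.** *We have $L\le U$ and $0\le\phi_a,\psi_b\le\theta/8$. If $\theta\le1/2$, then also*
$$\tfrac\eta4\operatorname{Var}_y(A_{a\cdot})\le\phi_a\le\mu(y),\qquad\tfrac\beta4\operatorname{Var}_x(A_{\cdot b})\le\psi_b\le\mu(x).$$

*Proof.* Let $y^\lambda_b\propto y_be^{-\lambda A_{ab}}$. Taylor's formula for the log-moment generating function gives
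$$\phi_a=\int_0^\eta(1-\lambda/\eta)\operatorname{Var}_{y^\lambda}(A_{a\cdot})\,d\lambda.$$
The variance is at most $1/4$, which gives the bound $\theta/8$.

The ratios $y_b^\lambda/y_b$ lie in $[e^{-\theta},e^\theta]$. A variance is a minimum of mean squared deviations, so $\operatorname{Var}_{y^\lambda}$ and $\operatorname{Var}_y$ agree to within the same factors. The remaining bounds on $\phi_a$ follow from $e^{1/2}<2$ and
$$\operatorname{Var}_y(v)=\tfrac12\sum_{b\ne b'}y_by_{b'}(v_b-v_{b'})^2.\tag{3}$$
The bounds on $\psi_b$ are symmetric.

Let $K=\mathrm{KL}(y^+\|y)/\eta$. The Gibbs variational formula gives $p_a\le(Ay^+)_a+K$ and $U=y^+\cdot q+K$. The map $v\mapsto\beta^{-1}\log\sum_ax_ae^{\beta v_a}$ is increasing and convex, and commutes with adding constants. Applying it to the first inequality yields $L\le y^+\cdot q+K=U$. ∎

**Lemma 7.** *If $\theta\le1/2$, then $U-L\le11\,\mathcal I$.*

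*Proof.* Keep $x,y$ fixed and consider $A^\lambda=A-(1-\lambda)\tilde A$ for $0\le\lambda\le1$. Its entries lie in $[-1,2]$.

The matrix $A^0$ has the additive form $r_a+c_b$. At such a matrix $L=U$. Their gradients with respect to the matrix, $x_a^+W_{ab}$ and $y_b^+W'_{ba}$, also agree, since both equal $x_a^+y_b^+$. Hence $U-L$ and its first $\lambda$-derivative vanish at $\lambda=0$.

Along the path,
$$\frac{d^2L}{d\lambda^2}=\beta\operatorname{Var}_{a\sim x^+}\Big(\sum_bW_{ab}\tilde A_{ab}\Big)-\eta\sum_ax_a^+\operatorname{Var}_{W_{a\cdot}}(\tilde A_{a\cdot}).$$
Each of the two nonnegative terms is at most $\theta\sum_{a,b}x_a^+W_{ab}\tilde A_{ab}^2$. Since $x_a^+W_{ab}\le e^{6\theta}x_ay_b$, the second derivative has absolute value at most $\theta e^{6\theta}\mathcal I$. The same holds for $U$. Taylor's formula gives $U-L\le\theta e^{6\theta}\mathcal I\le11\,\mathcal I$. ∎

### A.2 Volume Expansion

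Use the coordinates $u=\beta^{-1}\log x$ and $w=-\eta^{-1}\log y$, each taken modulo constant vectors. They have the same null sets as the simplices. Update (1) becomes $(u,w)\mapsto(u+p,w+q)$, and
$$\begin{aligned}dp_a&=\sum_bW_{ab}(dw_b+dA_{ab})-y\cdot dw,\\ dq_b&=\sum_aW'_{ba}(du_a+dA_{ab})-x\cdot du,\\ dL&=x^+\cdot(du+dp)-x\cdot du.\end{aligned}\tag{4}$$

**Lemma 8.** *If $\theta\le1/2$, the Jacobian determinant of $(u,w)\mapsto(u+p,w+q)$, with $A$ fixed, is at least $\exp(\beta\eta\,\mathcal I/7)$.*

*Proof.* Put $f_{ab}=W_{ab}/y_b$ and $g_{ab}=W'_{ba}/x_a$. Identify the two quotient spaces with the centered functions in $L^2(x)$ and $L^2(y)$. Let $K_f,K_g:L^2(y)\to L^2(x)$ be the operators with kernels $\tilde f,\tilde g$. By (4), the determinant equals
$$\det\begin{pmatrix}\mathrm{Id}&K_f\\K_g^*&\mathrm{Id}\end{pmatrix}=\prod_i(1+\lambda_i),$$
where the $\lambda_i$ are the eigenvalues of $-K_fK_g^*$. The sum of the moduli of the eigenvalues is at most the trace norm. Hence
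$$\sum_i\lambda_i=\langle-\tilde f,\tilde g\rangle,\qquad\sum_i|\lambda_i|\le\nu:=\|\tilde f\|\,\|\tilde g\|.$$

We claim that
$$\|\tilde f+\eta\cosh\theta\,\tilde A\|\le\eta\sinh\theta\,\|\tilde A\|,\qquad\|\tilde g-\beta\cosh\theta\,\tilde A\|\le\beta\sinh\theta\,\|\tilde A\|.\tag{5}$$
Row $a$ of $f$ is $\sigma(A_{a\cdot})$, where $\sigma(v)=e^{-\eta v}/\mathbb E_ye^{-\eta v}$. The derivative of $\sigma$ at $v\in[0,1]^m$ is $-\eta C_v$, where
$$C_v\xi=\sigma(v)\big(\xi-\mathbb E_y[\sigma(v)\xi]\big).$$
This operator is self-adjoint on $L^2(y)$ and annihilates constants. Its quadratic form is the variance of $\xi$ under the tilted law $\sigma(v)y$. On centered functions its spectrum therefore lies in $[e^{-\theta},e^\theta]$, so it is within $\sinh\theta$ of $\cosh\theta\cdot\mathrm{Id}$ in operator norm.

Integrate along the segment between rows $a'$ and $a$ of $A$. With $\xi=\tilde A_{a\cdot}-\tilde A_{a'\cdot}$, this gives
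$$\|\tilde f_{a\cdot}-\tilde f_{a'\cdot}+\eta\cosh\theta\,\xi\|_{L^2(y)}\le\eta\sinh\theta\,\|\xi\|_{L^2(y)}.$$
Squaring and averaging over independent $a,a'\sim x$ proves the first inequality in (5). The second is symmetric.

If $\mathcal I=0$, then (5) gives $\nu=0$ and we are done. Otherwise, each of $-\tilde f$ and $\tilde g$ makes an angle of at most $\arcsin(\tanh\theta)$ with $\tilde A$. Therefore
$$\langle-\tilde f,\tilde g\rangle\ge(1-2\tanh^2\theta)\nu\ge0.57\,\nu.$$
Also by (5), $\beta\eta\,\mathcal I/e\le\nu\le e\beta\eta\,\mathcal I\le e/16<0.17$. In particular, the determinant is positive. Since $\log|1+\lambda|\ge\operatorname{Re}\lambda-|\lambda|^2$ for $|\lambda|\le1/2$, its logarithm is at least
$$0.57\,\nu-\nu^2\ge0.4\,\nu\ge\beta\eta\,\mathcal I/7.\qquad∎$$

## Appendix B: The Feedback Dynamics

Throughout this appendix, $\theta\le1/2$.

### B.1 The One-Round Operator

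Let $z$ collect the coordinates $u(s),w(s)$ over all states. It ranges over a vector space $Z$ of dimension $d=|\mathcal S|(n+m-2)$. Let $\|z\|$ be the largest oscillation (maximum minus minimum) among these vectors, and use the sup-norm for $V$.

Fix all samples, if there are any. Round $t$ is then a smooth map of $Z\times(0,1)^{\mathcal S}$ into itself:
$$F_t(z,V)=\big(z+G(z,V),\;V+\alpha_tN(z,V)\big).$$
Here $G$ collects the vectors $p,q$, and $N=L-V$. Write $\mathcal I_t(s)$ for the interaction of $A_t(s)$ under the priors of round $t$.

**Lemma 9.** *The map $F_t$ is injective, and*
$$\det DF_t\ge\Big(\frac{t+1}{t+6}\Big)^{|\mathcal S|}\exp\Big(\frac{\beta\eta}7\sum_s\mathcal I_t(s)\Big).$$

*Proof.* Every row of $W$ dominates $e^{-\theta}y$. Similarly, $x^+$ and every row of $W'$ dominate $e^{-\theta}x$. We have $1-e^{-\theta}<0.4$ and $|dA_{ab}|\le\|dV\|$. Thus (4) gives the following bounds on the partial derivatives:
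$$\|G_z\|\le0.4,\qquad\|G_V\|\le2,\qquad\|N_z\|\le0.8,\qquad\|N_V\|\le2.$$

Suppose that two points with difference $(\delta z,\delta V)$ have the same image. The domain is convex, so
$$\|\delta z\|\le0.4\|\delta z\|+2\|\delta V\|,\qquad\|\delta V\|\le\alpha_t\big(0.8\|\delta z\|+2\|\delta V\|\big).$$
These imply $\|\delta V\|\le5\alpha_t\|\delta V\|$. Since $5\alpha_t<1$, the points coincide.

Taking a Schur complement,
$$\det DF_t=\det(\mathrm{Id}+G_z)\,\det\!\Big(\mathrm{Id}+\alpha_t\big[N_V-N_z(\mathrm{Id}+G_z)^{-1}G_V\big]\Big).$$
The bracket has norm at most $2+1.6/0.6<5$. The second factor is therefore at least $(1-5\alpha_t)^{|\mathcal S|}$. Lemma 8, applied at each state, bounds the first factor. ∎

### B.2 Total Interaction

**Lemma 10.** *For almost every start,*
$$\sum_{t<T}\sum_s\mathcal I_t(s)=O(\log T),\tag{6}$$
*almost surely in the case of rule (2). If all reward distributions have densities, this holds for every start.*

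*Proof.* Fix the samples and let $J_T$ be the Jacobian determinant of $F_{T-1}\circ\dots\circ F_0$. Each round moves $z$ by at most $1$. For any ball $B\subset Z$, injectivity and change of variables give
$$\int_{B\times(0,1)^{\mathcal S}}J_T=O(T^d).$$
Hence $\sum_{T\ge1}T^{-d-2}J_T$ is locally integrable, and so $J_T=O(T^{d+2})$ almost everywhere. Lemma 9 and the inequality $\prod_{t<T}\frac{t+1}{t+6}\ge(T+1)^{-5}$ now give (6). Fubini's theorem handles the samples.

Suppose next that the rewards have densities. Given the start and the sampled states, the collection $A_0=(A_0(s))_s$ has a density. We claim that $A_0\mapsto(z_1,V_1)$ is a submersion.

At each state, a perturbation $dA_{ab}=r_a+c_b$ changes $(p,q)$ by $(r+Wc,\;W'r+c)$ modulo constants. This linear map is invertible on the quotient because $\|G_z\|<1$. A constant perturbation leaves $z_1(s)$ unchanged and moves $V_1(s)$. The derivative is therefore onto.

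Preimages of null sets under a submersion are null, so $(z_1,V_1)$ has a density. It is independent of the later samples, and the first part of the proof applies from round $1$. ∎

## Appendix C: Convergence of Soft Policy Feedback

Let $\mathbb E_t$ denote expectation given the history before the samples of round $t$, so that $\mathbb E_tA_t=Q_t$. We use the following consequence of Azuma's inequality, a union bound and the Borel–Cantelli lemma. If $D_t$ is a martingale difference sequence with $|D_t|\le1$, then almost surely, for all large $T$ and all integer intervals $J\subset[0,2T)$,
$$\Big|\sum_{t\in J}D_t\Big|\le3\sqrt{|J|\log T}.\tag{7}$$
We apply this to the finitely many coordinates of $(A_t-Q_t)y_t$, $(A_t-Q_t)^{\mathsf T}x_t$, $\phi_t-\mathbb E_t\phi_t$ and $\psi_t-\mathbb E_t\psi_t$. The last two are needed only when $\theta\le1/2$. All four vanish when there is no sampling. Below, $C$ denotes constants independent of $T$ and $J$.

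### C.1 From Jensen Gaps to Errors

Let $e_t=\|V_t-V^\star\|_\infty$, and let $\varepsilon_t$ be the largest Jensen gap in round $t$ over all states and actions. Fix a state.

Telescoping (1), and using $x_T(a),y_T(b)\le1$ and $L_t\le U_t$, gives for all $a,b$
$$\sum_{t<T}p_t(a)-C\le\sum_{t<T}L_t\le\sum_{t<T}q_t(b)+C.$$
Substitute $p_t=A_ty_t-\phi_t$ and $q_t=A_t^{\mathsf T}x_t+\psi_t$. Then use (7) and $\|Q_t-Q^\star\|_\infty\le\gamma e_t$. We obtain
$$T\max_a(Q^\star\bar y_T)_a-B_T\le\sum_{t<T}L_t\le T\min_b(\bar x_T^{\mathsf T}Q^\star)_b+B_T,$$
where
$$B_T=\gamma\sum_{t<T}e_t+\sum_{t<T}\varepsilon_t+C+C\sqrt{T\log T}.$$
The last term is absent without sampling.

The value $V^\star(s)$ lies between the displayed minimum and maximum. Also, $(T+5)V_T=5V_0+\sum_{t<T}L_t$. Therefore
$$(T+5)e_T\le5+B_T,\qquad\operatorname{gap}(\bar x_T,\bar y_T)\le2B_T/T.\tag{8}$$

**Proof of Proposition 1.** By Lemma 6, $\varepsilon_t\le\theta/8$. Since $e_t$ is bounded, (8) gives $\limsup e_T\le\gamma\limsup e_T+\theta/8$. This also covers rule (2). ∎

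### C.2 Purification of the Priors

Call a run *separated* if there is $\delta>0$ such that, for all large $t$, all $s$, and all distinct cells $(a,b),(a',b')$ sharing a row or a column,
$$\mathbb E_t\big[(A_t(s)_{ab}-A_t(s)_{a'b'})^2\big]\ge\delta^2.$$

**Lemma 11.** *Let $\theta\le1/2$. On a separated run satisfying (6) and (7), every state satisfies*
$$\frac1T\sum_{t<T}\mu_t(s)=O\!\left(\Big(\frac{\log T}{T}\Big)^{1/(n+m)}\right).$$
*For a matrix game without sampling, the exponent improves to $1/(n+m-2)$.*

*Proof.* Fix a state and a large $T$, and put $\Lambda=\log T$. A *window* is an integer interval $J=[t_0,t_1)\subset[T,2T)$. Write $M(J)=\sum_{t\in J}\mu_t$.

**Step 1: an energy identity.** Let $\bar x,\bar y$ be the averages of the priors over $J$, and set
$$\mathcal E_t=\frac1\beta\sum_a\bar x_a\log\frac1{x_t(a)}+\frac1\eta\sum_b\bar y_b\log\frac1{y_t(b)}\ge0.$$
By (1), $\mathcal E_{t+1}-\mathcal E_t=L_t-\bar x\cdot p_t+\bar y\cdot q_t-U_t$. Summing over $J$ gives
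$$\sum_J(\bar x\cdot\phi_t+\bar y\cdot\psi_t)=\mathcal E_{t_1}-\mathcal E_{t_0}+\sum_J(U_t-L_t)+\sum_J\big(\bar x^{\mathsf T}A_ty_t-x_t^{\mathsf T}A_t\bar y\big).\tag{9}$$

We bound the three sums in turn.

- By Lemma 6, (3) and separation, $\mathbb E_t\phi_t(a)\ge\eta\delta^2\mu(y_t)/8$ for every $a$. Likewise $\mathbb E_t\psi_t(b)\ge\beta\delta^2\mu(x_t)/8$ for every $b$. By (7), the left side is at least $M(J)/C-C\sqrt{|J|\Lambda}$.
- By Lemma 7 and (6), $\sum_J(U_t-L_t)\le C\Lambda$.
- The last sum would be zero if $A_t$ were constant on $J$. Replacing $A_t$ with $Q_t$ costs at most $C\sqrt{|J|\Lambda}$. Replacing $Q_t$ with $Q_{t_0}$ costs at most $2|J|^2/T$, because $V_t$ moves by at most $1/T$ per round.

Consequently,
$$M(J)\le C\Big(\mathcal E_{t_1}+\Lambda+\sqrt{|J|\Lambda}+|J|^2/T\Big).\tag{10}$$
The last two terms are absent for a matrix game without sampling.

**Step 2: active actions.** Call an action of either agent *active* in a round if its probability is at least $1/T$. Suppose that every action active somewhere in $J$ is also active in one of the last $\tau$ rounds of $J$.

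Log-probabilities change by at most $\theta$ per round. At time $t_1$, each such action therefore has log-probability at least $-\Lambda-\tau$. Every other action has average weight at most $1/T$ over $J$, and log-probability at least $-CT$. Hence
$$\mathcal E_{t_1}\le C(\tau+\Lambda).\tag{11}$$

**Step 3: induction.** For a matrix game without sampling, set $j=1$, $\ell_0=T$ and $\omega=0$. Otherwise set
$$j=2,\qquad\ell_0=\big\lceil T(\Lambda/T)^{1/(n+m)}\big\rceil,\qquad\omega=\ell_0/T.$$
For an integer $\ell\le\ell_0$, let $h_k(\ell)$ be the maximum of $M(J)/\ell$ over windows of length at most $\ell$ in which at most $k$ actions are ever active. Set it to zero if there is no such window. Each agent has an active action in every round, so $h_2(1)\le C/T$.

Take such a window, with $\Lambda\le\ell\le\ell_0$, and an integer $1\le\tau\le\ell$. Cut the window into at most $2\ell/\tau$ consecutive blocks of length at most $\tau$. Locate the last block, if any, in which $k$ different actions are active.

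The part of the window ending with that block satisfies the hypothesis of Step 2, so (10) and (11) apply to it. Each remaining block has at most $k-1$ active actions. Thus
$$h_k(\ell)\le C\Big(\frac\tau\ell+\Big(\frac\Lambda\ell\Big)^{1/j}+\omega\Big)+2h_{k-1}(\tau).\tag{12}$$

We deduce that, for $3\le k\le n+m$ and $\Lambda\le\ell\le\ell_0$,
$$h_k(\ell)\le C\Big(\Big(\frac\Lambda\ell\Big)^{1/(k+j-3)}+\omega\Big).\tag{13}$$
For $k=3$, take $\tau=1$ in (12). For $k>3$, put $r=k+j-3$ and $\tau=\lceil\ell(\Lambda/\ell)^{1/r}\rceil$. Then $\Lambda\le\tau\le\ell$ and
$$(\Lambda/\tau)^{1/(r-1)}\le(\Lambda/\ell)^{1/r}.$$
So (12) and the induction hypothesis give (13).

Finally, $M([T,2T))\le2T\,h_{n+m}(\ell_0)$. By (13) and the choice of $\ell_0$, this is at most $CT(\Lambda/T)^{1/(n+m-2)}$ when $j=1$, and at most $CT(\Lambda/T)^{1/(n+m)}$ when $j=2$. Summing over dyadic intervals completes the proof. ∎

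### C.3 Proofs of the Convergence Theorems

For $\theta\le1/2$, Lemma 6 gives $\varepsilon_t\le\sum_s\mu_t(s)$.

**Proof of Theorem 2.** The matrix is constant and tie-free, so the run is separated. Apply Lemmas 10 and 11, followed by (8) with $\gamma=0$. ∎

**Proof of Theorems 3 and 4.** We first verify separation. Under the hypotheses of Theorem 3, Proposition 1 shows that any two entries of $Q_t(s)$ in a common row or column differ by at least
$$\Delta-2\gamma e_t\ge\Delta-\frac{\gamma\theta}{4(1-\gamma)}-o(1).$$
This is eventually bounded away from zero. A second moment is at least the square of the mean, so the run is separated with or without sampling.

Under either hypothesis (a) or (b) of Theorem 4, independence bounds the required second moments below by twice the smallest reward variance. These runs are separated as well.

In every case, Lemmas 10 and 11 and (8) now give
$$(T+5)e_T\le\gamma\sum_{t<T}e_t+C_1T^{1-\kappa}\qquad(T\ge1)$$
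for some constant $C_1$. Since $\kappa<1-\gamma$, we can choose $K\ge1$ with $\gamma K/(1-\kappa)+C_1\le K$. Induction, using $\sum_{t<T}(t+1)^{-\kappa}\le T^{1-\kappa}/(1-\kappa)$, shows that $e_T\le K(T+1)^{-\kappa}$.

It follows that $B_T=O(T^{1-\kappa})$, and (8) bounds the gap. ∎

**Proof of Corollary 5.** With $p=Ay$ and $q=A^{\mathsf T}x$, the off-diagonal Jacobian blocks have kernels $-\eta\tilde A$ and $\beta\tilde A^{\mathsf T}$. The determinant is the product of $1+\beta\eta s_i^2$ over the singular values $s_i$ of the operator with kernel $\tilde A$. It is therefore at least $1+\beta\eta\,\mathcal I\ge e^{\beta\eta\mathcal I/2}$.

Both blocks have norm at most $\theta/2<1$ in the oscillation norm, so the update is injective. The proof of Lemma 10 then gives (6).

Identity (9) reduces to $\sum_J(L_t-U_t)=\mathcal E_{t_1}-\mathcal E_{t_0}$. Lemma 6, applied to the single column $Ay$ and the single row $x^{\mathsf T}A$, gives
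$$L-U\ge\tfrac\beta4\operatorname{Var}_x(Ay)+\tfrac\eta4\operatorname{Var}_y(A^{\mathsf T}x).$$
By orthogonality and (3),
$$\operatorname{Var}_x(Ay)+\mathcal I=\sum_by_b\operatorname{Var}_x(A_{\cdot b})\ge\tfrac12\Delta^2\mu(x),$$
and symmetrically for $y$. Together with (6), these yield $M(J)\le C(\mathcal E_{t_1}+\Lambda)$. Steps 2 and 3 of Lemma 11 now apply unchanged, with $j=1$. ∎
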